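# The Price of Adaptivity in Dynamic Optimistic OCO with Delay and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic learning with delayed feedback drives a recent framework of Abdullah, Iosifidis, Elayoubi and Chahed for constrained online convex optimization with memory. Under delay $m$, its dynamic regret contains a factor $\sqrt m$ that they ascribe to adaptive tuning. We determine when this factor can be removed. Let $P_T$ be the path length of the comparator, and let $\varepsilon_T$ be the accumulated error in predicting the sum of the missing gradients. A learner that is given bounds on both pays no further factor for the delay. We prove that withholding either bound costs a factor $\Theta(\sqrt{\log m})$, while withholding both costs $\Theta(\sqrt m)$. The lower bounds hold for randomized learners and bounded linear losses, already in one dimension. The matching algorithms are deterministic. One needs no prior knowledge and has universal dynamic regret $\mathcal O(\sqrt{m+1+P_T}\,\varepsilon_T)$, so delay and path length combine additively. The results carry over to losses with memory.

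## 1 Introduction

In Online Convex Optimization (OCO) with delay $m$, the learner selects $x_t\in\mathcal X$ while the gradients $h_{t-m},\dots,h_t$ are still hidden. An optimistic learner replaces their sum by a prediction. Its performance then depends on the error $\bar e_t$ of this block prediction and on the path length $P_T$ of the comparator. Usually neither is known in advance.

Abdullah et al. [1] reduce constrained OCO with memory to this problem. For a base learner that is tuned to $P_T$ on a domain of diameter $D$, they prove [1, Appendix B.2] the regret bound

$$
4\Big(D\sqrt m+\sqrt{D(D+P_T)}\Big)\,\varepsilon_T,\qquad \varepsilon_T^2:=\sum_{t=1}^T\|\bar e_t\|^2. \tag{1}
$$

Converting block errors to per-round errors costs a further factor $m+1$, which gives the $(m+1)^{3/2}$ in their main theorems. They explain the $\sqrt m$ in (1) as the cost of tuning the regularizer from late observations, but give no lower bound. We ask whether adaptivity must cost this much, and which unknown is responsible.

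**Prior Work.** Flaspohler et al. [2] analyzed block errors for static regret and introduced the delayed-upper-bound (DUB) tuning used in [1]. The DUB bound contains a sum of error norms over a window of $m$ rounds, which is the source of the $\sqrt m$. Dynamic regret under delay is studied without predictions in [3, 4]. To our knowledge, no lower bound was known for the tuning term. Nor do we know of a bound in terms of $\varepsilon_T$ with square-root dependence on an *unknown* $P_T$: the meta-learner of [1] is bounded through per-round errors. Appendix A discusses further work and the origins of our techniques.

**Contributions.** We measure regret relative to the rate $\sqrt{D(D+P_T)}\,\varepsilon_T$ of a fully informed learner. The best achievable ratio is as follows (Theorem 5).

| | error known | error unknown |
|---|---|---|
| **path length known** | $\Theta(1)$ | $\Theta(\sqrt{\log m})$ |
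| **path length unknown** | $\Theta(\sqrt{\log m})$ | $\Theta(\sqrt m)$ |

Without delay all four entries are constant. In detail:

- We prove two trade-offs between dynamic regret under exact hints and static regret under inexact hints (Theorem 1). They show that the $\sqrt m$ is forced by a headline property of [1]: constant regret under perfect predictions, for every path length.
- For known path length, we replace the $\sqrt m$ by a logarithmic factor, at the cost of an additive term that does not depend on the error. The trade-off between the two is optimal (Theorem 2).
- We attain the order of (1) without knowing the path length (Theorem 3). We remove the $\sqrt m$ when an error budget is known (Theorem 4). A corollary confines the polynomial price to a single delay window.

## 2 Background & Preliminaries

**Notation.** Norms are Euclidean, $h_{a:b}=\sum_{s=a}^b h_s$, and $\Delta y_t=y_t-y_{t-1}$. Gradients, hints and errors with nonpositive index are zero.

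**Protocol.** Before choosing $x_t$, the learner knows the gradients $h_1,\dots,h_{t-m-1}$ and the hints $\tilde h_1,\dots,\tilde h_t$. It also knows $T$, $m$, and the constants in the following assumptions.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, contains the origin, and has diameter $D>0$.

**Assumption 2.** All gradients and hints have norm at most $G$.

Our hard instances satisfy both assumptions. Theorems 2–4 and Corollary 1 use only the first.

**Metrics & Benchmarks.** For a comparator $u_1,\dots,u_T\in\mathcal X$, let

$$
\mathcal R_T=\sum_{t=1}^T\langle h_t,x_t-u_t\rangle,\qquad P_T=\sum_{t=2}^T\|\Delta u_t\|,\qquad K_T=1+\frac{P_T}{D}\in[1,T].
$$

The block error, its accumulated size, and its largest size over one window are

$$
\bar e_t=h_{t-m:t}-\tilde h_{t-m:t},\qquad \varepsilon_t^2=\sum_{s\le t}\|\bar e_s\|^2,\qquad \omega_T^2=\max_{t\le T}\big(\varepsilon_t^2-\varepsilon_{t-m-1}^2\big).
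$$

Always $\omega_T\le\varepsilon_T$, and Assumption 2 gives $\omega_T\le 2G(m+1)^{3/2}$.

**Price of Adaptivity.** The *profile* $\mathsf R(K,\varepsilon)$ of a possibly randomized algorithm is the supremum of $\mathbb E\,\mathcal R_T$ over oblivious instances with $\varepsilon_T\le\varepsilon$ and comparators with $K_T\le K$. The *price* is the infimum of all $\rho$ for which one can guarantee

$$
\mathsf R(K,\varepsilon)\le\rho\,D\sqrt K\,(\varepsilon+G)\qquad\text{for all }K\ge1,\ \varepsilon\ge0. \tag{2}
$$

The algorithm may depend on those of $K$ and $\varepsilon$ that are declared known.

**Remark 1.** The additive $G$ in (2) allows positive regret under exact hints. Our lower bounds therefore do not rely on demanding zero regret there.

**Roadmap.** Section 3 presents the lower bounds and Section 4 the algorithms. Section 5 returns to memory and constraints. All proofs are in the appendices.

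## 3 Lower Bounds under Delay

We compare two situations that look easy. In the first, the hints are exact and the comparator moves; the regret is $\mathsf R(K,0)$. In the second, the hints are inexact and the comparator is fixed; the regret is $\mathsf R(1,\varepsilon)$. Under delay, every learner must pay in one of them as if both difficulties were present.

**Theorem 1 (Trade-offs under delay).** *Let $T>m\ge1$ and $0<\varepsilon\le G\sqrt m$, and let $J,K$ be positive integers. On every domain, every randomized algorithm satisfies*

$$
\begin{aligned}
&\text{(a)}& \mathsf R(K,\varepsilon)&\ge \tfrac18\, D\varepsilon\sqrt K &&\text{if } K\le T,\\
&\text{(b)}& (2^J-1)\,\mathsf R(K,0)+\mathsf R(1,\varepsilon)&\ge \tfrac1{23}\,D\varepsilon\sqrt{JK} &&\text{if } JK\le m,\\
&\text{(c)}& \mathsf R(K,0)+(2^J-1)\,\mathsf R(1,\varepsilon)&\ge \tfrac1{23}\,D\varepsilon\sqrt{JK} &&\text{if } K\le Jm<T.
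\end{aligned}
$$

*Proof outline.* The hints have random signs. To compete with a moving comparator under exact hints, the learner must correlate its decisions with these signs. We then add a telescoping perturbation to the gradients. It stays hidden for $m$ rounds, has small block error, and turns the correlation into a loss. In (b), the hints double over $J$ phases and may stop after any phase. In (c), the hints keep their size and the perturbation may come in any of $J$ phases. In both cases a weighted sum of the regrets does not depend on the learner. See Appendix B.

**Discussion.** Take $J=1$, $K=m$ and $\varepsilon=G\sqrt m$ in (b). If an algorithm has regret at most $GDm/46$ against all comparators under exact hints, then $\mathsf R(1,\varepsilon)\ge D\varepsilon\sqrt m/46$. Together with (a), this gives

$$
\mathsf R(K,\varepsilon)=\Omega\big(D\varepsilon\sqrt{m+K}\big)\qquad\text{for every }K\le T. \tag{3}
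$$

So an algorithm whose regret under perfect predictions is $\mathcal O(1)$ for all path lengths cannot improve the order of (1). Larger values of $J$ give the two logarithmic entries of the table.

## 4 Matching Algorithms

The vector $n_t:=\tilde h_t+h_{t-m-1}-\tilde h_{t-m-1}$ is available before round $t$, and

$$
h_t=n_t+\bar e_t-\bar e_{t-1}. \tag{4}
$$

The algorithms below use only (4), and the fact that $n_t$ and $\bar e_{t-m-1}$ are known before round $t$. They therefore also work when the block prediction is revised in every round. Their common component is the step

$$
x_t\in\arg\min_{x\in\mathcal X}\Big\{\langle n_t,x\rangle+\frac{\eta_t}2\|x-x_{t-1}\|^2\Big\},\qquad x_0=0, \tag{5}
$$

which is the delayed optimistic update of [1, 2].

### 4.1 Known Path Length

Summing (4) by parts shows that block errors affect the learner's loss through its movement. The errors are seen late, but the movement is seen at once. We therefore let the regularizer respond to both. Given $K\ge1$ and $\gamma_1=\gamma\ge0$, set

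$$
\eta_t=\frac{\gamma_t+\varepsilon_{t-m-1}}{D\sqrt K},\qquad \gamma_{t+1}=\gamma_t\Big(1+\frac{\|\Delta x_t\|^2}{4KD^2}\Big). \tag{6}
$$

**Theorem 2 (Known path length).** *For every comparator with $K_T\le K$, the updates (5)–(6) ensure*

$$
\mathcal R_T\le D\sqrt K\,(2\gamma+4\varepsilon_T)+D\,\omega_T\min\Big\{5\sqrt m,\ 3\sqrt{K\log_2\!\big(1+8\omega_T^2/\gamma^2\big)}\Big\}.
$$

*For $\gamma=0$ the minimum is read as $5\sqrt m$.*

*Proof outline.* The negative stability terms of (5) pay for the growth of $\gamma_t$. Since $\gamma_t$ grows exponentially in the squared movement, an unseen burst of errors can exploit only a logarithmic amount of movement. See Appendix C.2.

**Discussion.** The choice $\gamma=0$ recovers the order of (1), while $\gamma=G$ gives price $\mathcal O(\sqrt{\log m})$. The whole trade-off is optimal. Let $K\le m$ be an integer and $92\gamma\le\varepsilon\le G\sqrt m$, and suppose that $\mathsf R(K,0)\le D\sqrt K\gamma$. Theorem 1(b) with $J=\min\{\lfloor m/K\rfloor,\lfloor\log_2(\varepsilon/(46\gamma))\rfloor\}$ gives

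$$
\mathsf R(1,\varepsilon)\ge\tfrac1{46}D\varepsilon\sqrt{JK}=\Omega\Big(D\varepsilon\sqrt{\min\{m,\ K\log(\varepsilon/\gamma)\}}\Big).
$$

Theorem 2 with parameter $\gamma/2$ matches this up to a constant.

### 4.2 No Prior Knowledge

We now run (5)–(6) with $\gamma=0$ for $K=m+1,\ 4(m+1),\ 16(m+1),\dots$, and merge the resulting learners two at a time along a chain.

**Theorem 3 (No prior knowledge).** *There is a deterministic algorithm that ensures, for all comparators simultaneously,*

$$
\mathcal R_T\le 34\,D\sqrt{m+K_T}\;\varepsilon_T .
$$

*Proof outline.* By (4), $n_t$ is a hint for $h_t$ with total squared error at most $4\varepsilon_T^2$. Each scalar mixing weight uses this hint and is replicated $m+1$ times, so one link costs $\mathcal O(D\sqrt{m+1}\,\varepsilon_T)$. Reaching the $i$-th learner takes at most $i+1$ links, and its own bound absorbs this cost. See Appendix C.3.

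**Discussion.** The bound vanishes under exact hints, so by (3) its dependence on $m$ and $K_T$ is optimal. It does not depend on the number of base learners. Only the scalar weights are replicated, and every base learner sees all the feedback.

### 4.3 Known Error Budget

Suppose that a bound $\varepsilon\ge\varepsilon_T$ is known but the path length is not. Weight placed on a fast base learner exposes the meta-learner to errors that it cannot see in time. It must therefore set aside gains in proportion to the *largest* weight it has ever placed there. We achieve this by including the running maximum of each weight in the multiplicative update.

> **Algorithm 1: Hedge with running maxima** (rescaled so that $D=\varepsilon=1$)
>
> Let $N=\lceil\log_2(m+1)\rceil$. For $0\le i<N$, learner $i$ runs (5) with $\eta_t=2^{-i}$. Learner $N$ is the algorithm of Theorem 3. Let $B_i=2^{i+1}$, let $\pi_i\propto4^{-i}$ be a probability vector on $\{0,\dots,N\}$, and set $w_0=H_0=\pi$. In round $t$:
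>
> 1. Receive the decisions $z_t^0,\dots,z_t^N$.
> 2. For $i<N$, set $\ell_{t,i}=\langle n_t,z_t^i\rangle+2^{-i-1}\|\Delta z_t^i\|^2$.
> 3. Set $\ell_{t,N}=\langle n_t,z_t^N\rangle+q_{t-m}$, where $q_s=-\langle\bar e_{s-1},\Delta z_s^N\rangle$ for $s\ge2$ and $q_s=0$ otherwise.
> 4. Find a probability vector $w_t$ and a scalar $\lambda_t$ such that, with $H_{t,i}=\max\{H_{t-1,i},w_{t,i}\}$,
> $$w_{t,i}H_{t,i}=w_{t-1,i}H_{t-1,i}\exp\big((\lambda_t-\ell_{t,i})/B_i\big)\quad\text{for all }i. \tag{7}$$
> 5. Play $x_t=\sum_i w_{t,i}z_t^i$.

Write $\Lambda=\log_2(4\min\{K_T,m+1\})$.

**Theorem 4 (Known error budget).** *If $\varepsilon>0$ and $\varepsilon_T\le\varepsilon$, then Algorithm 1 ensures, for all comparators simultaneously,*

$$
\mathcal R_T\le64\,D\varepsilon\sqrt{K_T\Lambda}.
$$

*Proof outline.* The regret of (7) contains a negative term $-B_iH_{T,i}$ for every learner $i$. This term covers all the damage that block errors can do through that learner. See Appendix C.4.

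Restarting Algorithm 1 whenever the observed error doubles gives a second guarantee without prior knowledge.

**Corollary 1 (The polynomial price is paid on one window).** *There is a deterministic algorithm that ensures, for all instances and comparators,*

$$
\mathcal R_T\le520\,D\varepsilon_T\sqrt{K_T\Lambda}+10\,D\sqrt{m+1}\;\omega_T .
$$

**Discussion.** Suppose the sum of the missing gradients is always predicted to within $\mathcal O(G)$. This holds, for example, when the hints are correct but shifted by one round. Corollary 1 then gives regret $\mathcal O(GD(\sqrt{K_TT\log(m+2)}+m))$. The squared per-round errors can still sum to $\Theta(G^2T)$, in which case the bound of [1, Theorem 1] is of order at least $GDm^{3/2}\sqrt T$.

### 4.4 The Four Prices

**Theorem 5 (Price of adaptivity).** *Let $m\ge2$ and $T>m\log_2m$. On every domain, the price is:*

- *$\Theta(1)$ if both $K$ and $\varepsilon$ are known;*
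- *$\Theta(\sqrt{\log m})$ if exactly one of them is known;*
- *$\Theta(\sqrt m)$ if neither is known.*

*All implied constants are absolute.*

The proof, in Appendix C.6, combines Theorems 1–4.

## 5 Consequences for Memory and Constraints

Let $L_t(x_{t-m},\dots,x_t)$, for $t=m,\dots,T$, be jointly convex, with $x_0=u_0=0$. Select one joint subgradient of each $L_t$ at the played window. The *credit gradient* $h_s$ is the sum of the blocks of these subgradients that belong to $x_s$. By [1, Lemma 2], $h_s$ is known after round $s+m$, and

$$
\sum_{t=m}^T\big(L_t(x_{t-m},\dots,x_t)-L_t(u_{t-m},\dots,u_t)\big)\le\sum_{s=1}^T\langle h_s,x_s-u_s\rangle. \tag{8}
$$

**Corollary 2 (Transfer to memory).** *With hints and errors defined for the credit gradients, Theorems 2–4 and Corollary 1 bound the left side of (8). Conversely, if $T>(J+1)m$, then Theorem 1(b) and (c) hold for OCO with memory $m$, already with linear losses and no constraints.*

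**Remark 2 (Per-round errors).** The main theorems of [1] use $E_T=\sum_t\|h_t-\tilde h_t\|^2$. For this measure, classical replication [5, 6] is enough. Run the algorithm of Theorem 3 with delay zero on each residue class of rounds modulo $m+1$. A subsequence of the comparator has path length at most $P_T$, so Cauchy–Schwarz gives

$$
\mathcal R_T\le34\,D\sqrt{(m+1)K_TE_T}. \tag{9}
$$

With zero hints and $mK_T\le T$, this matches the $\Omega(GD\sqrt{mK_TT})$ lower bound of [3]. The proof of [1, Theorem 3] uses its learner only through an inequality of the form (9). After its penalty parameter is retuned, $(m+1)^{3/2}$ becomes $(m+1)^{1/2}$ in both its regret and violation bounds. Neither (9) nor Theorem 3 implies the other.

## 6 Conclusions and Limitations

Under delay, adapting to the path length alone or to the prediction error alone is cheap, while adapting to both is polynomially expensive. The $\sqrt m$ in (1) can be made logarithmic in the setting where (1) was proved, namely with known path length. It cannot be avoided by a learner that, like the full algorithm of [1], competes with every comparator at constant cost under perfect predictions.

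The prices are worst-case ratios, and our lower bounds use errors $\varepsilon\le G\sqrt m$. Corollary 1 shows that the polynomial price is additive when the error is spread over many windows. We do not know whether its factor $\sqrt\Lambda$ can be dropped. We also treat only fixed delays, and we prove no lower bound on constraint violation.

---

# Appendix

Appendix A covers related work. Appendices B, C and D contain the proofs for Sections 3, 4 and 5, respectively.

## A Discussion of Related Work

**Delay and predictions.** Besides [1, 2], optimism under delay is studied for unconstrained static regret in [7] and for games in [8]. Qiu et al. [4] reduce delay to movement costs. Lemma 1 below takes a similar view of block errors, and its comparator term is the interaction term identified in [1].

**Prices of adaptivity.** We take the term from Carmon and Hinder [9]. In stochastic optimization, they find a polynomial price when both the distance to the optimum and the gradient scale are uncertain. A related obstruction for unconstrained online learning appears in [10]. Here the diameter and the gradient bound are known, and the obstruction disappears at $m=0$. Theorem 1(c) resembles the trade-offs between regret to the best expert and regret to a fixed baseline in [11, 12].

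**Techniques.** Step sizes driven by the movement of the iterates appear in [13, 14], and the recursion in (6) is of that kind. Path-length grids come from [15], chains of two-way combiners from [12], and replication from [5]. Without the running maxima, (7) is multi-scale Hedge [16], applied to losses known before the decision. Reserving gains as a function of a running maximum appears in game-theoretic probability [17].

## B Proofs of Section 3

### B.1 Proof of Theorem 1

All gradients and hints will be parallel to a segment of length $D$ in $\mathcal X$, and all comparators will lie on this segment. Only the coordinate of $x_t$ along the segment matters. After translating and rescaling, we may take $\mathcal X=[-1,1]$ and $D=2$.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. The profile is a supremum, so it is at least the average regret over any distribution of admissible instances and comparators.

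**Step 1: A comparator.** Split an interval of $n\ge K$ rounds into $K$ blocks, each of length at least $\lfloor n/K\rfloor\ge n/(2K)$. On each block, let $u_t\in\{-1,1\}$ be constant and opposite in sign to the block sum of the $\sigma_t$. Extend $u$ as a constant on each side of the interval. Then $K_T\le K$. A sum of $l$ independent signs has expected absolute value at least $\sqrt{l/2}$ [18]. Summing over the interval,

$$
-\mathbb E\sum_t\sigma_tu_t\ge\tfrac12\sqrt{Kn}. \tag{10}
$$

This comparator is independent of all signs outside the interval.

**Step 2: Proof of (a).** Let $h_t=\sigma_t\varepsilon/(2\sqrt T)$ and $\tilde h_t=h_{t-1}$. Then $\bar e_t=h_t-h_{t-m-1}$, so $\varepsilon_T\le\varepsilon$. The decision $x_t$ is independent of $\sigma_t$, so the learner's expected loss is zero. By (10) with $n=T$, the expected regret is at least $\varepsilon\sqrt K/4=D\varepsilon\sqrt K/8$.

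**Step 3: A hidden perturbation.** Put $\delta=\varepsilon/(4\sqrt m)\le G/4$. Let $I\subseteq\{2,\dots,T\}$ be an interval of at most $m$ rounds. Consider hints $\tilde h_t=c_t\delta\sigma_t$, where the $c_t\in[0,1]$ are deterministic and vanish after $I$. Let $x_t$ be the decisions when these hints are exact, and set $y_t=-\mathbb E[\sigma_tx_t]$. We claim that

$$
\mathsf R(1,\varepsilon)\ge\delta\Big(2\sum_{t\in I}y_t-\sum_tc_ty_t\Big). \tag{11}
$$

Let $\xi_t=2\delta\sigma_t$ for $t\in I$, and $\xi_t=0$ otherwise. Keep the hints, and change the gradients to

$$
h_t=\tilde h_t+\xi_{t+1}-\xi_t .
$$

Then $|h_t|\le|\tilde h_t-\xi_t|+|\xi_{t+1}|\le4\delta\le G$. The block error telescopes to $\bar e_t=\xi_{t+1}-\xi_{t-m}$. Hence $\varepsilon_T\le2(\sum_t\xi_t^2)^{1/2}\le4\delta\sqrt m=\varepsilon$, and the instance is admissible.

The first altered gradient has index $\min I-1$. It becomes available in round $\min I+m>\max I$. The decisions up to the end of $I$ are therefore unchanged, and all later gradients are zero. Each of these decisions $x_t$ is independent of $\sigma_{t+1}$, so $\mathbb E[\xi_{t+1}x_t]=0$. The expected regret against $u\equiv0$ is thus $\mathbb E\sum_t(\tilde h_t-\xi_t)x_t$, which is the right side of (11).

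In the next two steps, phase $j\in\{1,\dots,J\}$ is the interval $I_j=\{(j-1)n+2,\dots,jn+1\}$. Hints outside the phases are zero, and $Y_j=\sum_{t\in I_j}y_t$ refers to the run with all $J$ phases. Setting the hints and gradients to zero after phase $j$ does not change $Y_1,\dots,Y_j$.

**Step 4: Proof of (b).** Take $n=\lfloor m/J\rfloor$, so that $n\ge K$ and $m/2\le Jn\le m$. Let $c_t=2^{j-J}$ on $I_j$.

Use exact hints, stop after phase $j$, and apply Step 1 to $I_j$. The comparator has zero expected loss in the earlier phases, so

$$
\mathsf R(K,0)\ge2^{j-J}\,\frac\delta2\sqrt{Kn}-\delta\sum_{i\le j}2^{i-J}Y_i .
$$

Multiply by $2^{J-j}$ and sum over $j$. Since $\sum_{j=i}^J2^{i-j}=2-2^{i-J}$, we obtain

$$
(2^J-1)\,\mathsf R(K,0)\ge\frac{J\delta}2\sqrt{Kn}-\delta\sum_{i=1}^J(2-2^{i-J})Y_i .
$$

On the other hand, (11) with $I=I_1\cup\dots\cup I_J$ gives $\mathsf R(1,\varepsilon)\ge\delta\sum_i(2-2^{i-J})Y_i$. Adding the two inequalities cancels every $Y_i$. The remaining term is

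$$
\frac\delta2\sqrt{JK}\sqrt{Jn}\ge\frac{D\varepsilon\sqrt{JK}}{16\sqrt2}\ge\frac{D\varepsilon\sqrt{JK}}{23}.
$$

**Step 5: Proof of (c).** Take $n=m$, and let $c_t=1$ on all phases. With exact hints, Step 1 applied to the union of the phases gives

$$
\mathsf R(K,0)\ge\frac\delta2\sqrt{KJm}-\delta\sum_{i=1}^JY_i .
$$

Now stop the hints after phase $j$ and apply (11) with $I=I_j$:

$$
\mathsf R(1,\varepsilon)\ge\delta\Big(Y_j-\sum_{i<j}Y_i\Big).
$$

Multiply by $2^{J-j}$ and sum over $j$. The coefficient of $\delta Y_i$ is $2^{J-i}-\sum_{j>i}2^{J-j}=1$, so $(2^J-1)\mathsf R(1,\varepsilon)\ge\delta\sum_iY_i$. Adding the bound on $\mathsf R(K,0)$ leaves $\frac\delta2\sqrt{KJm}=D\varepsilon\sqrt{JK}/16$. ∎

## C Proofs of Section 4

Rescale so that $D=1$. Then all points of $\mathcal X$, and all differences of such points, have norm at most $1$. Write $a_t=\|\bar e_{t-1}\|$, so that $a_1=0$ and $\sum_ta_t^2\le\varepsilon_T^2$.

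### C.1 Auxiliary Results

For a sequence $y$ in $\mathcal X$, define

$$
\mathcal C(y)=\sum_{t=1}^T\langle n_t,y_t\rangle-\sum_{t=2}^T\langle\bar e_{t-1},\Delta y_t\rangle .
$$

**Lemma 1 (Summation by parts).** *We have $\sum_t\langle h_t,y_t\rangle=\mathcal C(y)+\langle\bar e_T,y_T\rangle$. Consequently,*

$$
\mathcal R_T\le\mathcal C(x)-\sum_t\langle n_t,u_t\rangle+\varepsilon_T\sqrt{K_T}.
$$

*Proof.* The identity follows from (4). Apply it to $x$ and to $u$. The terms left to bound are $\langle\bar e_T,x_T-u_T\rangle+\sum_{t\ge2}\langle\bar e_{t-1},\Delta u_t\rangle$. By Cauchy–Schwarz, they sum to at most $\varepsilon_T(1+\sum_{t\ge2}\|\Delta u_t\|^2)^{1/2}\le\varepsilon_T\sqrt{K_T}$. ∎

**Lemma 2 (Proximal steps).** *If $0\le\eta_1\le\dots\le\eta_T$, the iterates (5) satisfy*

$$
\sum_t\langle n_t,x_t-u_t\rangle+\frac12\sum_t\eta_t\|\Delta x_t\|^2\le\eta_TK_T .
$$

*Proof.* First-order optimality gives, also when $\eta_t=0$,

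$$
\langle n_t,x_t-u_t\rangle+\frac{\eta_t}2\|\Delta x_t\|^2\le\frac{\eta_t}2\big(\|x_{t-1}-u_t\|^2-\|x_t-u_t\|^2\big).
$$

For $t\ge2$, we have $\|x_{t-1}-u_t\|^2\le\|x_{t-1}-u_{t-1}\|^2+2\|\Delta u_t\|$. Since $\eta_t$ is nondecreasing, the right sides sum to at most $\eta_T/2+\eta_TP_T$. ∎

With $d_t=\|\Delta x_t\|\le1$, the two lemmas give

$$
\mathcal R_T\le\eta_TK_T+\varepsilon_T\sqrt{K_T}+\sum_t\Big(a_td_t-\frac{\eta_t}2d_t^2\Big). \tag{12}
$$

**Lemma 3 (Bursts of error).** *For an integer $0\le p\le m+1$, let $S=\{t\le T:\varepsilon_t^2>2\varepsilon_{t-p}^2\}$. Then*

$$
\sum_{t\in S}\|\bar e_t\|^2\le2\omega_T^2,\qquad\sum_{t\in S}\|\bar e_t\|\le5\sqrt p\;\omega_T .
$$

*Proof.* Every $t\in S$ satisfies $0<\varepsilon_t^2<2(\varepsilon_t^2-\varepsilon_{t-p}^2)\le2\omega_T^2$. Applying this to the last element of $S$ gives the first claim.

For $j\ge0$, let $S_j=\{t\in S:2^{-j}\omega_T^2<\varepsilon_t^2\le2^{1-j}\omega_T^2\}$. If $t'<t$ both lie in $S_j$, then $\varepsilon_{t-p}^2<2^{-j}\omega_T^2<\varepsilon_{t'}^2$, and so $t'>t-p$. Hence $|S_j|\le p$. Cauchy–Schwarz gives $\sum_{t\in S_j}\|\bar e_t\|\le\sqrt{p\,2^{1-j}}\,\omega_T$. Finally, $\sum_{j\ge0}2^{(1-j)/2}<5$. ∎

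### C.2 Proof of Theorem 2

**Step 1: Paying for the regularizer.** By (6), $\sum_t\gamma_td_t^2=4K(\gamma_{T+1}-\gamma)$ and $\eta_TK\le\sqrt K(\gamma_{T+1}+\varepsilon_T)$. So (12) gives

$$
\mathcal R_T\le\sqrt K\,(2\gamma+2\varepsilon_T-\gamma_{T+1})+\sum_t\Big(a_td_t-\frac{\varepsilon_{t-m-1}}{2\sqrt K}\,d_t^2\Big). \tag{13}
$$

Let $S$ be the set of Lemma 3 with $p=m$.

**Step 2: Rounds with $t-1\notin S$.** Here $\varepsilon_{t-1}\le\sqrt2\,\varepsilon_{t-m-1}$. If $a_t=0$, the summand in (13) is nonpositive. Otherwise, maximizing over $d_t$ bounds it by

$$
\frac{\sqrt K\,a_t^2}{2\varepsilon_{t-m-1}}\le\sqrt{\frac K2}\;\frac{\varepsilon_{t-1}^2-\varepsilon_{t-2}^2}{\varepsilon_{t-1}}\le\sqrt{2K}\,(\varepsilon_{t-1}-\varepsilon_{t-2}).
$$

These rounds contribute at most $\sqrt{2K}\,\varepsilon_T$ in total.

**Step 3: Rounds with $t-1\in S$.** It remains to bound

$$
U=\sum_{t:\,t-1\in S}a_td_t-\sqrt K\gamma_{T+1}.
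$$

Since $d_t\le1$, Lemma 3 gives $U\le5\sqrt m\,\omega_T$.

Now let $\gamma>0$ and $v=\sum_td_t^2/(4K)$. Since $1+y\ge2^y$ on $[0,1]$, we have $\gamma_{T+1}\ge\gamma2^v$. Lemma 3 and Cauchy–Schwarz then give

$$
U\le\sqrt K\big(\sqrt{8v}\,\omega_T-\gamma2^v\big).
$$

If the right side is positive, then $\gamma^24^v<8v\,\omega_T^2\le8\cdot2^v\omega_T^2$, so $v<\log_2(8\omega_T^2/\gamma^2)$. In all cases, $U\le3\omega_T\sqrt{K\log_2(1+8\omega_T^2/\gamma^2)}$. Substituting into (13) and using $2+\sqrt2\le4$ completes the proof. ∎

### C.3 Proof of Theorem 3

**Step 1: Merging two learners.** Let $z_t,y_t\in\mathcal X$ be available before round $t$. We play $z_t+\theta_t(y_t-z_t)$ with $\theta_t\in[0,1]$. The scalar problem for $\theta_t$ has gradient $\langle h_t,y_t-z_t\rangle$, and we give it the hint $\langle n_t,y_t-z_t\rangle$. By (4), its squared hint errors sum to at most $\sum_t\|\bar e_t-\bar e_{t-1}\|^2\le4\varepsilon_T^2$.

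Use one scalar learner for each residue class of rounds modulo $m+1$. Each receives its previous gradient before it acts again, so it faces no delay. Let each run (5)–(6) on $[0,1]$ with delay $0$, $K=1$ and $\gamma=0$. By Theorem 2, its static regret is at most four times the square root of its total squared error.

By Cauchy–Schwarz, the total regret against $\theta=0$ or $\theta=1$ is at most $8\sqrt{m+1}\,\varepsilon_T$. So the loss of the merged sequence exceeds that of $z$, and that of $y$, by at most this amount.

**Step 2: The chain.** Put $K^{(i)}=4^i(m+1)$, and let $M\ge0$ be the least integer with $K^{(M)}\ge T$. For $0\le i\le M$, let $z^i$ follow (5)–(6) with $K=K^{(i)}$ and $\gamma=0$. Set $y^M=z^M$, and for $i<M$ let $y^i$ merge $z^i$ with $y^{i+1}$. The algorithm plays $y^0$.

Fix a comparator, and take the least $i$ with $K^{(i)}\ge K_T$. Then $K^{(i)}\le4(m+K_T)$. By Theorem 2, the regret of $z^i$ is at most $9\sqrt{K^{(i)}}\,\varepsilon_T$. By Step 1 and $i+1\le2^i$, the loss of $y^0$ exceeds that of $z^i$ by at most

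$$
8(i+1)\sqrt{m+1}\,\varepsilon_T\le8\sqrt{K^{(i)}}\,\varepsilon_T .
$$

Therefore $\mathcal R_T\le17\sqrt{K^{(i)}}\,\varepsilon_T\le34\sqrt{m+K_T}\,\varepsilon_T$. ∎

The horizon is used only to size the grid. The guarantee thus holds at every earlier round as well, and the same will be true of Theorem 4.

### C.4 Proof of Theorem 4

The update (7) is well defined. The map $w\mapsto w\max\{w,H_{t-1,i}\}$ is an increasing bijection of $(0,\infty)$. So each $w_{t,i}$ increases continuously from $0$ to $\infty$ with $\lambda_t$, and exactly one $\lambda_t$ makes the weights sum to one.

Define

$$
\Gamma_i=H_{T,i}+\sum_t\big(\sqrt{w_{t,i}}-\sqrt{w_{t-1,i}}\big)^2 .
$$

Since $|\Delta w_{t,i}|\le2\sqrt{H_{T,i}}\,|\sqrt{w_{t,i}}-\sqrt{w_{t-1,i}}|$, the AM–GM inequality gives

$$
\max_tw_{t,i}\le\Gamma_i,\qquad\Big(\sum_t(\Delta w_{t,i})^2\Big)^{1/2}\le\Gamma_i . \tag{14}
$$

**Lemma 4 (Hedge with running maxima).** *For arbitrary real losses and every index $k$, the update (7) satisfies*

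$$
\sum_t\langle\ell_t,w_t\rangle+\sum_iB_i\Gamma_i\le\sum_t\ell_{t,k}+2B_k\ln\frac1{\pi_k}+2\sum_iB_i\pi_i .
$$

*Proof.* Let $r_{t,i}=\ln\frac{w_{t,i}H_{t,i}}{w_{t-1,i}H_{t-1,i}}$. Then $\ell_{t,i}=\lambda_t-B_ir_{t,i}$, and so

$$
\langle\ell_t,w_t\rangle-\ell_{t,k}=B_kr_{t,k}-\sum_iB_iw_{t,i}r_{t,i}.
$$

The sum $\sum_tr_{t,k}$ telescopes to at most $2\ln(1/\pi_k)$. For $\alpha,\beta>0$,

$$
\alpha\ln\frac\alpha\beta\ge2\alpha\Big(1-\sqrt{\beta/\alpha}\Big)=\alpha-\beta+\big(\sqrt\alpha-\sqrt\beta\big)^2 .
$$

Apply this to the pair $(w_{t,i},w_{t-1,i})$. Moreover, $H_{t,i}>H_{t-1,i}$ implies $w_{t,i}=H_{t,i}$, so the same inequality gives $w_{t,i}\ln(H_{t,i}/H_{t-1,i})\ge H_{t,i}-H_{t-1,i}$. Summing both estimates over $t$ yields $\sum_tw_{t,i}r_{t,i}\ge\Gamma_i-2\pi_i$. ∎

We now prove the theorem, with $\varepsilon=1$.

**Step 1: The negative terms cover the errors.** For $t\ge2$ we have $\Delta x_t=\sum_iw_{t,i}\Delta z_t^i+\sum_i(\Delta w_{t,i})z_{t-1}^i$. Therefore

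$$
\begin{aligned}
\mathcal C(x)-\sum_t\langle\ell_t,w_t\rangle\le{}&\sum_{i<N}\sum_tw_{t,i}\big(a_t\|\Delta z_t^i\|-2^{-i-1}\|\Delta z_t^i\|^2\big)\\
&+\sum_tw_{t,N}(q_t-q_{t-m})+\sum_{i\le N}\sum_ta_t|\Delta w_{t,i}| .
\end{aligned}
$$

We use (14) and $\sum_ta_t^2\le1$. The bracket in the first sum is at most $2^{i-1}a_t^2$, so index $i$ contributes at most $2^{i-1}\Gamma_i$. In the last sum, index $i$ contributes at most $\Gamma_i$.

For the middle sum, put $\zeta_t=q_{t-m+1:t}$. Since $|q_t|\le a_t$, we have $(\sum_t\zeta_t^2)^{1/2}\le m$. Summation by parts gives

$$
\sum_tw_{t,N}(\zeta_t-\zeta_{t-1})=w_{T,N}\zeta_T-\sum_t\zeta_{t-1}\Delta w_{t,N}\le2m\,\Gamma_N .
$$

Since $2^{i-1}+1\le B_i$ and $2m+1\le B_N$, we conclude that $\mathcal C(x)\le\sum_t\langle\ell_t,w_t\rangle+\sum_iB_i\Gamma_i$.

**Step 2: Comparison with each learner.** We have $4^{-i-1}\le\pi_i\le4^{-i}$, and hence $\sum_iB_i\pi_i\le4$. Lemma 4 gives, for every $k$,

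$$
\mathcal C(x)\le\sum_t\ell_{t,k}+2^{k+2}(k+1)\ln4+8\le\sum_t\ell_{t,k}+14(k+1)2^k .
$$

For $k<N$, Lemmas 1 and 2 imply

$$
\mathcal R_T\le2^{-k}K_T+\sqrt{K_T}+14(k+1)2^k . \tag{15}
$$

For $k=N$, note that $\sum_t\ell_{t,N}=\mathcal C(z^N)-\zeta_T$. By the identity in Lemma 1,

$$
\sum_t\langle h_t,x_t-z_t^N\rangle\le14(N+1)2^N+m+1 .
$$

Adding the bound of Theorem 3 for $z^N$ gives

$$
\mathcal R_T\le34\sqrt{m+K_T}+15(N+1)2^N . \tag{16}
$$

**Step 3: Choice of the learner.** Take the largest $k\in\{0,\dots,N\}$ with $(k+1)4^k\le K_T$. Then $(k+1)2^k\le\sqrt{(k+1)K_T}$ and $k+1\le\Lambda$.

If $k<N$, maximality gives $K_T<(k+2)4^{k+1}$, so $2^{-k}K_T\le3\sqrt{(k+1)K_T}$. Thus (15) is at most $18\sqrt{K_T\Lambda}$.

If $k=N$, then $m\le K_T$. Thus (16) is at most $(34\sqrt2+15)\sqrt{K_T\Lambda}\le64\sqrt{K_T\Lambda}$. ∎

### C.5 Proof of Corollary 1

Let $b_t=0$ if $\varepsilon_{t-m-1}=0$. Otherwise, let $b_t$ be the least number $2^j$, $j\in\mathbb Z$, with $2^j\ge2\varepsilon_{t-m-1}$. An *epoch* is a maximal interval on which $b_t$ is constant.

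While $b_t=0$, play a minimizer of $\langle n_t,x\rangle$. In an epoch with value $b>0$, run a fresh copy of Algorithm 1 with budget $b$. Feed it the pairs $(n_t,\bar e_t)$ of that epoch, with the errors arriving at their usual delay and all earlier errors treated as zero.

For the analysis, set $\bar e_t'=\bar e_t\,\mathbf 1\{\varepsilon_t\le b_t\}$ and $h_t'=n_t+\bar e_t'-\bar e_{t-1}'$. If $\bar e'_t\ne\bar e_t$, then $\varepsilon_t>2\varepsilon_{t-m-1}$. By Lemma 3 with $p=m+1$, replacing $h_t$ by $h'_t$ changes the regret of the played sequence by at most

$$
2\sum_t\|\bar e_t-\bar e_t'\|\le10\sqrt{m+1}\;\omega_T .
$$

It remains to bound the regret for $h'$. While $b_t=0$ we have $h'_t=n_t$, so these rounds have nonpositive regret.

Consider an epoch with value $b>0$. Every error that its copy observes has an index $s$ with $\varepsilon_s\le b$, and so equals $\bar e'_s$. The copy therefore acts as it would on the data $(n_t,\bar e'_t)$. These data satisfy its budget, so Theorem 4 applies. The error $\bar e'$ just before the epoch, which the copy treats as zero, has norm at most $b$. The epoch thus has regret at most $64b\sqrt{K_T\Lambda}+b$.

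The positive epoch values are distinct powers of two below $4\varepsilon_T$, so they sum to at most $8\varepsilon_T$. The epochs contribute at most $520\,\varepsilon_T\sqrt{K_T\Lambda}$ in total. ∎

### C.6 Proof of Theorem 5

**Upper bounds.** If both parameters are known, use (5) with $\eta_t=\varepsilon/\sqrt K$. Then (12) gives $\mathcal R_T\le\frac52\varepsilon\sqrt K$.

If only $K$ is known, use Theorem 2 with $\gamma=G$, together with $\omega_T\le\varepsilon_T$ and $\omega_T^2/G^2\le4(m+1)^3$. If only $\varepsilon$ is known, use Theorem 4 with budget $\varepsilon+G$. If neither is known, use Theorem 3 and $m+K\le(m+1)K$.

**Lower bounds.** We restore the diameter $D$. Let $\varepsilon=G\sqrt m$ and $J=\lceil\frac12\log_2m\rceil$. Then $\varepsilon+G\le2\varepsilon$, $2^J\le2\sqrt m$, $J\le m$ and $Jm<T$. Suppose that (2) holds.

*Both known.* Theorem 1(a) with $K=1$ gives $\rho\ge1/16$.

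*Only $K$ known.* The algorithm for $K=1$ has $\mathsf R(1,0)\le\rho DG$ and $\mathsf R(1,\varepsilon)\le2\rho D\varepsilon$. Theorem 1(b) gives $4\rho D\varepsilon\ge D\varepsilon\sqrt J/23$.

*Only $\varepsilon$ known.* The algorithm for this $\varepsilon$ has $\mathsf R(m,0)\le\mathsf R(m,\varepsilon)\le2\rho D\varepsilon\sqrt m$ and $\mathsf R(1,\varepsilon)\le2\rho D\varepsilon$. Theorem 1(c) with $K=m$ gives $6\rho\ge\sqrt J/23$.

*Neither known.* A single algorithm has $\mathsf R(m,0)\le\rho D\varepsilon$ and $\mathsf R(1,\varepsilon)\le2\rho D\varepsilon$. Theorem 1(b) with one phase and $K=m$ gives $3\rho\ge\sqrt m/23$. ∎

## D Proofs of Section 5

### D.1 Proof of Corollary 2

Our algorithms are deterministic, and their bounds hold for every realized sequence of gradients and hints, subject to the budget in Theorem 4. They therefore apply even though credit gradients depend on the decisions. Combining them with (8) proves the upper bounds.

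For the lower bounds, take any instance from Steps 3–5 of Appendix B.1. It vanishes after round $Jm+1\le T-m$. Define

$$
L_t(x_{t-m},\dots,x_t)=\langle h_{t-m},x_{t-m}\rangle,
$$

and define the predicted losses from $\tilde h$ in the same way. The credit gradient of $x_s$ is $h_s$, its hint is $\tilde h_s$, and $h_s$ is first revealed after round $s+m$. The learner has the same information as in the delayed problem, and (8) holds with equality. The proofs of (b) and (c) apply unchanged. ∎
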